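# Signed Neural Causal Models Express Every Markov-Equivalent Causal Model with Pairwise Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding a counterfactual from a partial ancestral graph (PAG) requires a model class that reaches every structural causal model (SCM) the PAG allows. Yang, Ejaz, Pan and Bareinboim proposed PAG-constrained neural causal models ($\mathcal P$-NCMs) for this purpose. These use up to $2^n-1$ independent exogenous variables, whereas the SCMs to be represented may have correlated ones. We first determine exactly when independent noise is enough. If the PAG avoids a four-vertex pattern, which can be tested in polynomial time, then $n$ independent exogenous variables suffice. Otherwise no number does. We then let private noise carry a signed weight. For every PAG, the resulting models reproduce all counterfactual distributions of every SCM in the class, with only one exogenous variable per vertex and one per edge. This quadratic order is optimal. Subject to a nonnegativity constraint, signed models give the sharp counterfactual bounds. In contrast, $\mathcal P$-NCMs can fit faithful data exactly and bound by $\varepsilon$ a counterfactual whose true probability is at least $1-\varepsilon$.

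## 1 Introduction

Conditional independences determine a causal diagram only up to Markov equivalence. With latent confounding, the equivalence class is summarized by a PAG [18, 23]. Bellot [5] bounded interventional queries from a PAG, and Park and Lee [15] gave a complete algorithm for identifying counterfactuals. Yang et al. [21] bound general counterfactuals by extending neural causal models [20] to PAGs. Their Theorem 2 states that every SCM in the class has the counterfactual distributions of some $\mathcal P$-NCM. Their Theorem 3 deduces that neural bounds are sharp.

That theorem has two limitations. First, a $\mathcal P$-NCM has an exogenous variable for every admissible clique, and reducing this exponential number is left open [21, Sec. 6]. Second, their definition of a causal diagram lets a bidirected edge stand for *correlated* exogenous variables [21, Def. 19], but the argument covers only *independent* ones. The distinction is known to matter for a fixed diagram, by Bell-type inequalities [12, 25]. Evans [11] characterized the latent-variable models that are observationally equivalent to a DAG. These results do not say for which PAGs counterfactual expressiveness fails, or how to restore it.

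Our remedy uses signed weights. These are known to generate all no-signalling correlations in Bell scenarios [1, 2]. Becsi and Hoban [4] extended this to a class of networks and conjectured that signed latent variables always yield the nested Markov model. Drton and Richardson [8] gave a non-generative parameterization of binary bidirected models. Evans [10] showed that ordinary latent variables fill a full-dimensional part of the nested model. Our contributions are the following.

1. We characterize the PAGs on which the expressiveness theorem of [21] holds. On them, $n$ exogenous variables suffice (Theorem 1).
2. Our main result is that *signed* $\mathcal P$-NCMs are expressive for every PAG, correlated noise included, with at most $n(n+1)/2$ exogenous variables (Theorem 2). The quadratic order cannot be improved (Proposition 3).
3. We show that signed models give sharp bounds (Theorem 3), while the error of unsigned bounds can be arbitrarily close to 1 (Theorem 4).

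## 2 Preliminaries

The published results that we use are stated in Appendix A.

**Diagrams and PAGs.** A *diagram* is an acyclic directed mixed graph on $\mathbf V$, with $|\mathbf V|=n$. We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{Sp}$ for parents, ancestors and bidirected neighbours. There is no selection bias. For a PAG $\mathcal P$, let $[\mathcal P]$ be the set of diagrams in its Markov equivalence class. A *loyal equivalent graph* (LEG) is a maximal ancestral graph (MAG) in $[\mathcal P]$ whose bidirected edges are exactly those of $\mathcal P$ [24].

**Structural Causal Models.** Each endogenous variable has a fixed finite domain containing at least two values. Variable $v$ is computed by a function $f_v$ of its parents and of exogenous variables $\mathbf U_v$. An SCM belongs to $\Omega(\mathcal G)$ if its parent sets are contained in those of $\mathcal G$ and

$$\mathbf U_A\perp\!\!\!\perp\mathbf U_B\quad\text{for all disjoint }A,B\subseteq\mathbf V\text{ joined by no bidirected edge.}\tag{M}$$

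This is the usual meaning of a diagram with correlated noise [25], and it makes m-separation sound. Adding idle arguments, as in [21, Lemma 8], gives such a model the diagram $\mathcal G$ in the sense of [21, Def. 19].

The subclass $\Omega_{\rm ind}(\mathcal G)$ requires mutually independent exogenous variables, each feeding a bidirected clique. Let $\Omega(\mathcal P)$ and $\Omega_{\rm ind}(\mathcal P)$ be the unions of these classes over $\mathcal G\in[\mathcal P]$.

**Counterfactuals.** A *counterfactual event* is a Boolean combination of statements $\mathbf Y_{\mathbf x}=\mathbf y$. Two models are *$\mathcal L_3$-equivalent* if they agree on all such events. These events are determined by the *response functions* $R_v=f_v(\cdot,\mathbf U_v)$, which range over finite sets $\mathcal R_v$ [3]. For the joint law $q$ of the response functions, (M) gives $q_{A\cup B}=q_A\otimes q_B$, where subscripts denote marginals. Conversely, any probability law with these factorizations defines a model in $\Omega(\mathcal G)$, by taking $\mathbf U_v=R_v$.

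**Neural Causal Models.** A $\mathcal P$-NCM selects a diagram in $[\mathcal P]$ through adjacency masks and attaches independent uniform variables to its bidirected cliques. The argument of [21] shows that $\mathcal P$-NCMs represent exactly $\Omega_{\rm ind}(\mathcal P)$, up to $\mathcal L_3$-equivalence. As in [21, Def. 9], a network may represent any function of its unmasked inputs. We need only functions that are constant on finitely many boxes.

## 3 Characterizing the PAGs on Which Independent Noise Is Expressive

For an edge $u\to w$ of a MAG, let $K(u,w)$ be the component of $u$ in the bidirected graph induced on $\mathrm{Pa}(w)$. The edge is *visible* if some vertex not adjacent to $w$ has an edge into $K(u,w)$ [22]. Visible edges cannot be confounded.

**Definition 1 (Bell Configuration).** Two vertices of a MAG are *confoundable* if they are joined by a bidirected edge or an invisible directed edge. Distinct vertices $(x,a,b,y)$ form a *Bell configuration* if

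- $a\leftrightarrow b$ is an edge;
- the pairs $\{x,a\}$ and $\{b,y\}$ are confoundable;
- the pairs $\{x,b\}$ and $\{a,y\}$ are not confoundable.

A PAG is *Bell-free* if none of its LEGs has a Bell configuration.

**Example 1 (Bell-Free PAGs).** Every PAG without bidirected edges is Bell-free. The PAG of $x\to a\leftrightarrow b\leftarrow y$ is not. After the edge $x\to y$ is added, the PAG is Bell-free. Its two LEGs orient the edge between $x$ and $y$ in opposite ways, and each makes one of $x\to a$ and $y\to b$ visible. ■

A PAG may have exponentially many LEGs, but they need not be listed.

**Proposition 1.** *[Testing] Whether a PAG is Bell-free can be decided in polynomial time.*

**Theorem 1.** *[Expressiveness of Independent Noise] For every PAG $\mathcal P$ and every choice of domains, the following are equivalent.*

1. *$\mathcal P$ is Bell-free.*
2. *Every SCM in $\Omega(\mathcal P)$ is $\mathcal L_3$-equivalent to one in $\Omega_{\rm ind}(\mathcal P)$ with at most $n$ exogenous variables.*
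3. *Every SCM in $\Omega(\mathcal P)$ is $\mathcal L_3$-equivalent to one in $\Omega_{\rm ind}(\mathcal P)$, that is, to a $\mathcal P$-NCM.*
4. *Every faithful $P(\mathbf V)$ that arises in $\Omega(\mathcal P)$ also arises in $\Omega_{\rm ind}(\mathcal P)$, and given $P(\mathbf V)$ the two classes yield the same bounds on every counterfactual event.*

Thus further independent exogenous variables cannot repair expressiveness once $n$ of them fail.

## 4 Signed PAG-Constrained Neural Causal Models

We make two changes to the $\mathcal P$-NCM. We delete every exogenous variable shared by three or more vertices, and we weight the private ones.

**Definition 2 (Signed $\mathcal P$-NCM).** A *signed $\mathcal P$-NCM* $\mathcal N$ consists of

- a diagram $\mathcal G\in[\mathcal P]$;
- independent $\mathrm{Uniform}(0,1)$ variables, one $U_v$ for each vertex and one $U_e$ for each edge of $\mathcal P$;
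- networks $f_v$ whose inputs are $\mathrm{Pa}_{\mathcal G}(v)$, $U_v$, and those $U_e$ with $v\in e$ whose endpoints are joined by a bidirected edge of $\mathcal G$;
- a scalar $\lambda\ge0$.

**Definition 3 (Signed Valuation).** Let $w_\lambda=1+\lambda$ on $[0,\frac12)$ and $w_\lambda=1-\lambda$ on $[\frac12,1]$. The value of a counterfactual event $\mathcal E$ is

$$P^{\mathcal N}(\mathcal E)=\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{v}w_\lambda(U_v)\Big].$$

The model is *proper* if $P^{\mathcal N}(\mathcal E)\ge0$ for every $\mathcal E$.

Setting $\lambda=0$ gives an ordinary neural model. For every $\lambda$, the required independences hold by construction.

**Proposition 2.** *[Soundness] Every proper signed $\mathcal P$-NCM with diagram $\mathcal G$ is $\mathcal L_3$-equivalent to an SCM in $\Omega(\mathcal G)$.*

**Theorem 2.** *[Expressiveness of Signed $\mathcal P$-NCMs] Let $\mathcal P$ be any PAG, with $n$ vertices and $m$ edges. For every $\mathcal G\in[\mathcal P]$, every SCM in $\Omega(\mathcal G)$ is $\mathcal L_3$-equivalent to a proper signed $\mathcal P$-NCM with diagram $\mathcal G$. This model has $n+m\le n(n+1)/2$ exogenous variables. A single $\lambda$, depending only on $\mathcal P$ and the domains, serves for all of $\Omega(\mathcal P)$.*

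We may first enlarge $\mathcal G$ to an edge-maximal member of $[\mathcal P]$. Such a diagram is directed-backboned (Lemma 1), so the masks and mask constraints of [21] apply unchanged.

Integrating out $U_v$ turns $f_v$ into a kernel $k_v$ that sums to one but may have negative entries. The next two examples use such kernels. All variables in them take values $\pm1$, and the $\xi$'s are independent fair signs.

**Example 2 (Removing a Clique Variable).** On a bidirected triangle, let
$$k_i(v_i)=\tfrac12\big(1+v_i(\xi_{ij}+\xi_{il})\big),\qquad\{i,j,l\}=\{1,2,3\},$$
with one sign per edge. Then $\mathbb E[k_1k_2k_3]=\frac18(1+v_1v_2+v_1v_3+v_2v_3)$. This is the law of three copies of one fair sign, which ordinary pairwise noise cannot produce [12]. ■

**Example 3 (Correlated Noise).** On $X\leftrightarrow A\leftrightarrow B\leftrightarrow Y$, let $X$ and $Y$ be the signs on the outer edges, and let the middle edge carry $\xi_{+1},\xi_{-1}$. Put $g(x,y)=-1$ if $x=y=-1$, and $g(x,y)=1$ otherwise. Take
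$$k_A(a)=\tfrac12\Big(1+a\sum_{y}g(X,y)\xi_y\Big),\qquad k_B(b)=\tfrac12(1+b\,\xi_Y).$$
The joint law is $\frac1{16}(1+ab\,g(x,y))$, the Popescu–Rohrlich distribution [16]. It satisfies (M), but no $\mathcal P$-NCM produces it (Lemma 6). ■

**Proposition 3.** *[Optimal Order] For every $n\ge4$ there are a PAG $\mathcal P$ and an SCM in $\Omega_{\rm ind}(\mathcal P)$ with the following property. Any model that has a diagram in $[\mathcal P]$ and a product exogenous measure, signed or not, needs at least $\lfloor n^2/4\rfloor$ shared exogenous variables to reproduce its observational distribution. On this PAG, Definition 2 uses exactly that many.*

## 5 Neural Partial Identification with Signed $\mathcal P$-NCMs

**Definition 4 (Optimal Bounds).** Given $P(\mathbf V)$ and a counterfactual event, the *optimal bounds* over a model class are the infimum and supremum of the event's probability over the members that reproduce $P(\mathbf V)$.

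**Theorem 3.** *[Correctness of Signed Partial ID] For every PAG, observational distribution and counterfactual event, the optimal bounds over proper signed $\mathcal P$-NCMs equal those over $\Omega(\mathcal P)$. Enforcing only some of the nonnegativity constraints gives valid outer bounds.*

In Example 3, the failure of independent noise appears as a lack of fit. It can also be undetectable and as large as possible, even for the conjunctive queries of [21, Def. 12].

**Theorem 4.** *[Error of Unsigned Bounds] There is a PAG $\mathcal P$ on seven variables with the following property. For every $\varepsilon>0$ there are finite domains, an SCM $\mathcal M\in\Omega(\mathcal P)$, and a conjunction $\mathcal E$ of counterfactual statements such that*

1. *$P^{\mathcal M}(\mathbf V)$ is faithful to $\mathcal P$ and is reproduced exactly by a $\mathcal P$-NCM;*
2. *every $\mathcal P$-NCM that reproduces it gives $\mathcal E$ probability at most $\varepsilon$;*
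3. *$P^{\mathcal M}(\mathcal E)\ge1-\varepsilon$.*

## 6 Discussions

We identified the exact range of the expressiveness theorem for $\mathcal P$-NCMs (Theorem 1). We extended it to all PAGs while reducing the number of exogenous variables from exponential to quadratic (Theorem 2). If exogenous variables are assumed independent from the outset, the theorems of [21] stand. Signed models then still represent every SCM with pairwise noise. Their bounds are valid on every PAG and sharp on Bell-free ones.

The reduction has a cost, and we claim no gain in running time. Properness amounts to one inequality for each joint value of the response functions. The weight $\lambda$ may be large, which increases Monte Carlo variance. We have not run experiments. Finding the smallest sufficient weights, and practical ways to enforce properness, remain open problems.

# Appendices

## A Background and Definitions

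An *inducing path* is a path whose interior vertices are colliders and ancestors of an endpoint. The MAG of a diagram joins the pairs connected by inducing paths and orients each edge by ancestry. A distribution is *faithful* if its conditional independences are exactly the m-separations.

**Fact 1** [18]. A diagram and its MAG have the same m-separations and ancestor relations. In a MAG, nonadjacent vertices $s,t$ are m-separated by $\mathrm{An}(\{s,t\})\setminus\{s,t\}$.

**Fact 2** [22, Lemma 9]. The endpoints of a bidirected edge of a diagram are confoundable in its MAG.

**Fact 3** [24, Prop. 2]. For every MAG in $[\mathcal P]$, some LEG contains all its directed edges.

**Fact 4** [23, Thm. 2 and Lemma A.1; 24, Prop. 3]. The LEGs are obtained by directing every partially directed edge of $\mathcal P$ and orienting the graph of circle–circle edges acyclically without unshielded colliders. The endpoints of a circle–circle edge have the same bidirected neighbours in $\mathcal P$.

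**Fact 5.** In every model of $\Omega(\mathcal G)$, m-separation implies conditional independence [17, 25]. For any domains, $\Omega_{\rm ind}(\mathcal G)$ contains a faithful model. This follows from [14], with one latent variable per bidirected edge.

We also use three elementary observations.

(i) If $u\to w$ is invisible in a MAG and $K=K(u,w)$, then
$$\mathrm{Pa}(K)\subseteq\mathrm{Pa}(w),\qquad \mathrm{Sp}(K)\subseteq K\cup\mathrm{Sp}(w).\tag{1}$$
Indeed, every vertex with an edge into $K$ is adjacent to $w$. A parent of $K$ is an ancestor of $w$, hence a parent. A bidirected neighbour of $K$ cannot be a child of $w$, and it lies in $K$ if it is a parent of $w$.

(ii) An inducing path between $u$ and $v$ has an arrowhead at $v$ unless $v\in\mathrm{An}(u)$. This follows from acyclicity.

(iii) A walk between distinct vertices on which every interior occurrence is a collider contains a path with the same property. To obtain it, delete closed subwalks.

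## B Supporting Lemmas

### B.1 Lemmas over graphs

An *extension* of a LEG $H$ adds bidirected edges parallel to some directed edges of $H$. We write $u\Rightarrow w$ for such a *bow*, with tail $u$ and head $w$. Let $N[v]$ consist of $v$ and its bidirected neighbours in the diagram at hand.

An extension has the adjacencies and ancestors of $H$. It therefore lies in $[\mathcal P]$ exactly when it has no inducing path between nonadjacent vertices, and its MAG is then $H$.

Call $\mathcal G\in[\mathcal P]$ *maximal* if no other member of $[\mathcal P]$ contains it. The first assertion below is essentially in [5] and [21, Lemma 7].

**Lemma 1 (Maximal Diagrams).** *A maximal diagram $\mathcal G$ is an extension of a LEG. Each of its bows $u\Rightarrow w$ satisfies*
$$\mathrm{Pa}(u)\subseteq\mathrm{Pa}(w),\qquad N[u]\subseteq N[w].\tag{2}$$

*Proof.* Apply Fact 3 to the MAG of $\mathcal G$ to obtain a LEG $H$. Then $\mathcal G\cup H$ is an extension of $H$. Suppose it has an inducing path between nonadjacent $s,t$. Replace each edge of $H$ on this path by an inducing path of $\mathcal G$. By (ii), arrowheads are preserved, and all vertices stay in $\mathrm{An}_H(\{s,t\})$.

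By (iii), $\mathcal G$ has a path from $s$ to $t$ whose interior consists of colliders in $Z=\mathrm{An}_H(\{s,t\})\setminus\{s,t\}$. But $Z$ m-separates $s,t$ in $H$, and hence in $\mathcal G$. This contradiction gives $\mathcal G\cup H\in[\mathcal P]$, so $H\subseteq\mathcal G$.

Now let $u\Rightarrow w$, and let $z\ne w$ have an edge into $u$. That edge followed by $u\leftrightarrow w$ is an inducing path, so $z$ and $w$ are adjacent. If $z\to u$, ancestry gives $z\to w$.

If $z\leftrightarrow u$, add $z\leftrightarrow w$. On any inducing path, this edge can be replaced by $z\leftrightarrow u\leftrightarrow w$, since $u\in\mathrm{An}(w)$. By (iii), no new pair is joined by an inducing path. Maximality shows that $z\leftrightarrow w$ was already present. □

**Lemma 2 (Adding Bows).** *Let $\mathcal G\subseteq\mathcal G'$ be extensions of one LEG, with $\mathcal G\in[\mathcal P]$. If every new bow satisfies (2) in $\mathcal G'$, then $\mathcal G'\in[\mathcal P]$.*

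*Proof.* Otherwise, take a shortest inducing path of $\mathcal G'$ between nonadjacent vertices, with as few new edges as possible. It uses the bidirected edge of a new bow $u\Rightarrow w$. If $u$ is an endpoint, use $u\to w$ instead. If not, the other neighbour $z$ of $u$ on the path has an edge into $u$. By (2), it has an edge of the same type into $w$, so $u$ can be skipped. Both cases contradict the choice of path. □

**Lemma 3 (Missing Bows).** *Let $\mathcal G$ be maximal with LEG $H$. Suppose $u\to w$ is invisible in $H$ and $u\notin N[w]$. Then $u\Rightarrow e$ for some $e\notin N[w]$.*

*Proof.* Put $D=\mathrm{Pa}(w)\setminus N[w]$. Let $C$ be the component of $u$ in the bidirected graph of $\mathcal G$ on $D$. Adding $c\leftrightarrow w$ for all $c\in C$ strictly enlarges $\mathcal G$, so the hypothesis of Lemma 2 must fail. Hence some $c\in C$ has a parent outside $\mathrm{Pa}(w)$ or a bidirected neighbour outside $C\cup N[w]$. Such a neighbour also lies outside $\mathrm{Pa}(w)$, by the definition of $C$.

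Thus $\mathcal G$ has a path consisting of $u=z_0\leftrightarrow\dots\leftrightarrow z_j$ inside $D$, followed by an edge into $z_j$ from some $s\notin\mathrm{Pa}(w)$. If this last edge is bidirected, then also $s\notin N[w]$. Choose a shortest such path, with its last edge directed if possible.

By (1), the path does not lie in $H$. So one of its bidirected edges belongs to a bow. The tail of this bow is not $s$, since the last edge could then be taken directed. It is not $z_i$ with $i\ge1$, since (2) would let us skip $z_i$. The tail is therefore $u$, and the head lies outside $N[w]$. □

Call a bidirected graph *nested* if $N[a]\subseteq N[b]$ or $N[b]\subseteq N[a]$ for each of its edges $a\leftrightarrow b$.

**Lemma 4 (Bell Configurations).**

*(a) If $\mathcal P$ is Bell-free, the bidirected graph of every maximal diagram is nested.*

*(b) If a LEG $H$ has a Bell configuration $(x,a,b,y)$, some extension of $H$ in $[\mathcal P]$ contains $x\leftrightarrow a\leftrightarrow b\leftrightarrow y$.*

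*Proof.* (a) Suppose a maximal diagram with LEG $H$ is not nested. Then some quadruple satisfies
$$x\in N[a],\quad a\in N[b],\quad y\in N[b],\quad x\notin N[b],\quad y\notin N[a].\tag{3}$$
These relations force the four vertices to be distinct. Choose the quadruple with the largest sum of positions in a fixed topological order.

If $\{x,b\}$ were confoundable in $H$, it would be an invisible edge $u\to w$ with $u\notin N[w]$. Lemmas 3 and 1 give a child $e$ of $u$ with $N[u]\subseteq N[e]$ and $e\notin N[w]$. Replacing $u$ by $e$ preserves (3) and increases the sum. So $\{x,b\}$ is not confoundable, and by symmetry neither is $\{a,y\}$.

By (2) and (3), the edge $a\leftrightarrow b$ is not part of a bow, so it belongs to $H$. By Fact 2, $\{x,a\}$ and $\{b,y\}$ are confoundable. This is a Bell configuration, a contradiction.

(b) The edge between $x$ and $a$ is not $a\to x$. Otherwise (1) gives $b\leftrightarrow x$ or $b\in K(a,x)$, and either makes $\{x,b\}$ confoundable. Likewise, $b\to y$ is not an edge.

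If $x\to a$, add $c\leftrightarrow a$ for all $c\in K(x,a)$. If $y\to b$, add $c\leftrightarrow b$ for all $c\in K(y,b)$. The tails of these bows differ from $a$ and $b$, so their new bidirected neighbours lie in $\{a,b\}$. Since $a\leftrightarrow b$, (1) implies (2) for every new bow. Apply Lemma 2 with $\mathcal G=H$. □

### B.2 Lemmas over SCMs

The first lemma uses the classical decomposition of nested graphs [19]. Related simulation arguments appear in [9, 12].

**Lemma 5 (Nested Noise).** *A probability law $q$ satisfying (M) for a nested graph on $n$ vertices can be generated from $n$ independent uniform variables, each feeding a clique.*

*Proof.* Induct on $n$, the case $n=1$ being clear. Nestedness and (M) pass to induced subgraphs. If the graph is disconnected, $q$ is the product of its marginals on the components, and induction applies.

Otherwise, take $v$ of maximum degree. Each neighbour $u$ has $N[u]\subseteq N[v]$, so connectedness makes $v$ adjacent to every other vertex. Generate the other coordinates by induction. Give $v$ all their exogenous variables and one new private variable. It can then compute the other coordinates and sample its own from the conditional law. □

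Let $\mathrm{PR}$ be the law of bits $(X,A,B,Y)$ in which $X,Y,A$ are independent and fair and $A\oplus B=XY$. It has $X\perp\!\!\!\perp(B,Y)$ and $(X,A)\perp\!\!\!\perp Y$, which is (M) for the path $X\leftrightarrow A\leftrightarrow B\leftrightarrow Y$. The next lemma quantifies an observation of Fritz [12].

**Lemma 6 (Distance from Independent Noise).** *Let bits $X,A,B,Y$ be functions of independent sources. Suppose no source feeds both $X$ and $B$, and none feeds both $A$ and $Y$. Then their law is at total variation distance more than $\eta=10^{-3}$ from $\mathrm{PR}$.*

*Proof.* Group the sources so that $X=X(\alpha,\gamma)$, $A=A(\alpha,\tau)$, $B=B(\beta,\tau)$ and $Y=Y(\beta,\gamma)$. Given $\gamma$, let $p$, $p'$ and $\delta$ be the probabilities of $X=1$, $Y=1$ and $A\oplus B\ne XY$. Since $(A,B)$ is independent of $\gamma$,
$$|pp'-P(A\oplus B=1)|\le\delta.$$
We also have
$$\delta\ge\min(p,1-p)\min(p',1-p').$$
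To see this, assume $p,p'\in(0,1)$ and condition on $\tau$ too. This preserves $p,p'$ and makes $(X,A)$ independent of $(Y,B)$. Draw $A^x$ and $B^y$ independently from the laws of $A$ given $X=x$ and of $B$ given $Y=y$. The four equations $A^x\oplus B^y=xy$ are inconsistent, so their failure probabilities sum to at least one [6]. Weighting by the probabilities of $(x,y)$ gives the inequality.

Suppose the distance is at most $\eta$. Then $\mathbb E\delta\le\eta$, $P(A\oplus B=1)\ge0.24$, and $\mathbb E(p+p')\le1.002$. With probability at least $0.9$ we have $\delta<0.01$. On that event, the first inequality gives $p,p'>0.23$. The second then gives $\max(p,p')>0.9$. Hence $\mathbb E(p+p')\ge0.9\cdot1.13>1.002$, a contradiction. □

**Lemma 7 (Faithful Perturbation).** *Let $\mathcal M\in\Omega(\mathcal G)$. Let $\mathcal M^*\in\Omega_{\rm ind}(\mathcal G)$ be faithful, with noise independent of that of $\mathcal M$. Form $\mathcal M_t$ by letting each vertex independently use its mechanism from $\mathcal M^*$ with probability $t$, and from $\mathcal M$ otherwise. Then $\mathcal M_t\in\Omega(\mathcal G)$, and $\mathcal M_t$ is faithful for all but finitely many $t$. If $\mathcal M\in\Omega_{\rm ind}(\mathcal G)$, so is $\mathcal M_t$.*

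*Proof.* The membership claims hold because the two noise families and the private coins are independent. A conditional independence is a system of polynomial equations in $t$. If it is not an m-separation, it fails at $t=1$, so it holds for only finitely many $t$. Fact 5 gives the converse implication. □

The last lemma is the core of Theorem 2. The vanishing of cumulants on disconnected sets is classical [13]. Coupling vertices through products of mean-zero edge variables is related to the infinitesimal construction in [10]. Here the cumulant expansion makes the construction exact for every law.

**Lemma 8 (Pairwise Representation).** *Let a probability law $q$ on $\prod_v\mathcal R_v$ satisfy (M) for a bidirected graph. There are independent finite vectors $\xi_e$ of fair signs, one per edge, and real kernels $k_v$ such that*
$$\sum_{r_v}k_v\big(r_v\mid(\xi_e)_{e\ni v}\big)=1,\qquad q(r)=\mathbb E\prod_vk_v\big(r_v\mid(\xi_e)_{e\ni v}\big).$$
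*The kernels are bounded by a constant depending only on the graph and the sizes $|\mathcal R_v|$.*

*Proof.* For nonempty $W\subseteq\mathbf V$, define a function $\kappa_W$ on $\prod_{v\in W}\mathcal R_v$ recursively by
$$q_W=\sum_{\pi}\ \bigotimes_{D\in\pi}\kappa_D,\tag{4}$$
where $\pi$ ranges over the partitions of $W$. In particular, $\kappa_{\{v\}}=q_v$.

**Step 1: $\kappa_W=0$ if $W$ is disconnected.** Write $W=A\sqcup B$, with both parts nonempty and no edge between them. By induction, $\kappa_D=0$ for every proper subset $D$ that meets both parts. The partitions other than $\{W\}$ therefore contribute $q_A\otimes q_B$ to (4). By (M), this is already $q_W$.

**Step 2: $\sum_{r_v}\kappa_W=0$ if $v\in W$ and $|W|\ge2$.** Sum (4) over $r_v$. The left side becomes $q_{W\setminus v}$. So does the contribution of the partitions in which $v$ is a singleton. By induction, every other partition except $\{W\}$ contributes zero, which proves the claim.

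Fix $o_v\in\mathcal R_v$ and put $h_{v,s}(r)=\mathbf 1[r=s]-\mathbf 1[r=o_v]$ for $s\ne o_v$. These functions form a basis of the zero-sum functions on $\mathcal R_v$. Hence, for $|W|\ge2$,
$$\kappa_W=\sum_{s:\ s_v\ne o_v\ \forall v\in W}\kappa_W(s)\bigotimes_{v\in W}h_{v,s_v}.\tag{5}$$

**Step 3: the kernels.** A *label* is a pair $\ell=(W,s)$, where $W$ is connected, $|W|\ge2$, and $s$ is as in (5). For each label and each edge $e$ inside its set $W$, take an independent fair sign $\xi_{e,\ell}$. Let $\xi_e$ collect the signs on $e$. Put $c_{v,\ell}=\kappa_W(s)$ for one chosen vertex $v$ of $W$, and $c_{v,\ell}=1$ for the others. Define
$$k_v=q_v+\sum_{\ell=(W,s):\ v\in W}c_{v,\ell}\;h_{v,s_v}\prod_{e:\ v\in e\subseteq W}\xi_{e,\ell}.$$
Each $h_{v,s}$ sums to zero, so $k_v$ sums to one. The coefficients are fixed polynomials in the entries of $q$, which gives the uniform bound.

**Step 4: the expectation.** Expand $\prod_vk_v$. In each term, every vertex selects either $q_v$ or one label. The product of signs has expectation one if every $\xi_{e,\ell}$ occurs zero or two times, and expectation zero otherwise.

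So a term survives exactly when, for each vertex selecting a label $(W,s)$, all its neighbours in $W$ select that label too. Since $W$ is connected, this means that all of $W$ selects it. The surviving terms thus correspond to partitions of $\mathbf V$ into connected sets, with a choice of $s$ on each nonsingleton part.

Summing over these choices with (5) gives $\sum_\pi\bigotimes_{D\in\pi}\kappa_D$, where $\pi$ ranges over partitions into connected sets. By Step 1 and (4), this equals $q$. □

## C Proofs

**Proof of Proposition 1.** By Fact 4, a parent of $w$ that comes from a circle–circle edge has no bidirected neighbour in $\mathrm{Pa}(w)$. The other parents of $w$ are the same in all LEGs. Hence $K(u,w)$ is the same in every LEG containing $u\to w$.

The edge $u\to w$ is visible exactly when at least one edge between $K(u,w)$ and the non-neighbours of $w$ points into $K(u,w)$. Each such edge is either fixed across LEGs or a circle–circle edge. So both confoundability of a pair and its negation can be written as disjunctions of $O(n^2)$ conjunctions of required orientations. For each of the $O(n^4)$ quadruples, being a Bell configuration is therefore a disjunction of polynomially many such conjunctions.

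Test each conjunction as in [7]. From the graph of circle–circle edges, repeatedly delete a vertex whose remaining neighbours are pairwise adjacent and which is not required to point to any of them. Orient its remaining edges into it. If all vertices are deleted, the orientation is valid and meets the requirements. Conversely, if such an orientation exists, a sink of its restriction to the remaining vertices can always be deleted. □

**Proof of Theorem 1.** (1)⇒(2). A model in $\Omega(\mathcal P)$ lies in $\Omega(\mathcal G)$ for some maximal $\mathcal G$. By Lemma 4(a), the bidirected graph of $\mathcal G$ is nested. Apply Lemma 5 to the law of the response functions.

The implications (2)⇒(3)⇒(4) are immediate.

(4)⇒(1). Suppose a LEG $H$ has a Bell configuration $(x,a,b,y)$, and take $\mathcal G$ from Lemma 4(b). Name two values of each domain $0$ and $1$. Let $\sigma_v$ be the parity of the number of $H$-parents of $v$ that equal 1. Define $\mathcal M$ by $v\leftarrow E_v\oplus\sigma_v$, where $(E_x,E_a,E_b,E_y)\sim\mathrm{PR}$ and all other $E_v$ are zero. Then $\mathcal M\in\Omega(\mathcal G)$.

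Let $\mathcal E$ be the following counterfactual event: for each $v$ there is a bit $e_v$ such that $v$ equals $e_v\oplus\sigma_v$ under every intervention on $\mathbf V\setminus v$. On $\mathcal E$, the bit $e_v$ equals the observable quantity $\Phi_v=\mathbf 1[v=1]\oplus\sigma_v$.

By Lemma 7, choose a faithful $\mathcal M_t$ with $nt<\eta/2$. Then $P^{\mathcal M_t}(\mathcal E)>1-\eta/2$. The law of $(\Phi_x,\Phi_a,\Phi_b,\Phi_y)$ is within $\eta/2$ of $\mathrm{PR}$.

If statement 4 holds, some $\mathcal M'\in\Omega_{\rm ind}(\mathcal G')$ with $\mathcal G'\in[\mathcal P]$ has the same observational law and $P^{\mathcal M'}(\mathcal E)>1-\eta/2$. Since $\mathcal E$ has positive probability, $\mathcal G'$ contains every directed edge of $H$. The remaining edges of $H$ are bidirected in $\mathcal P$, so the MAG of $\mathcal G'$ is $H$. By Fact 2, $x,b$ share no exogenous variable in $\mathcal M'$, and neither do $a,y$.

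Let $E'_v$ indicate that $v=1$ in $\mathcal M'$ when all other variables are set to zero. It depends only on the exogenous arguments of $v$, and it equals $\Phi_v$ on $\mathcal E$. So the law of $(E'_x,E'_a,E'_b,E'_y)$ is within $\eta$ of $\mathrm{PR}$. This contradicts Lemma 6. □

**Proof of Proposition 2.** For fixed edge variables, put
$$k_v(r)=\int_0^1\mathbf 1[R_v=r]\,w_\lambda(u_v)\,du_v.$$
This kernel sums to one. The signed law of the response functions is $q=\mathbb E\prod_vk_v$, so $q_A=\mathbb E\prod_{v\in A}k_v$ for every $A$. Disjoint sets joined by no bidirected edge read disjoint edge variables. Thus $q$ satisfies (M) and has total mass one. Properness gives $q\ge0$, so $q$ defines a model in $\Omega(\mathcal G)$ with the same counterfactual probabilities. □

**Proof of Theorem 2.** Apply Lemma 8 to the response law $q$ of the given SCM. Read the signs $\xi_e$ from the first binary digits of $U_e$.

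Choose $\lambda>1$ at least as large as the $\ell_1$-norm of every kernel $k=k_v(\cdot\mid\xi)$. The bound in Lemma 8 and the finiteness of $[\mathcal P]$ allow one choice for all SCMs. The negative part of $k$ has mass $(\|k\|_1-1)/2\le(\lambda-1)/2$. So there is a probability vector $k^-$ such that $\frac{\lambda-1}2k^-$ dominates it. Then
$$k=\tfrac{1+\lambda}2\,k^++\tfrac{1-\lambda}2\,k^-$$
defines a probability vector $k^+$.

Split $[0,\frac12)$ into intervals of lengths $k^+(r)/2$, and $[\frac12,1]$ into intervals of lengths $k^-(r)/2$, indexed by $r\in\mathcal R_v$. When $U_v$ falls in an interval indexed by $r$, let $f_v$ apply the response function $r$ to the parents of $v$.

Integrating $U_v$ against $w_\lambda$ recovers $k_v$. By Lemma 8, the signed law of the response functions is therefore $q$. The model agrees with the SCM on every counterfactual event, and in particular it is proper. □

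**Proof of Proposition 3.** Take the complete bipartite bidirected graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Every arrowhead lies in an unshielded collider. So the diagrams in its class have no directed edges and no triangles, and an exogenous variable feeds at most two vertices.

Put independent fair bits on the edges, and let each vertex be the maximum of its incident bits. Adjacent vertices of degrees $d,d'$ are both zero with probability $2^{-(d+d'-1)}$, so they are dependent. Under a product measure, signed or not, the joint marginal of two vertices without a shared variable factorizes. Hence each of the $\lfloor n^2/4\rfloor$ edges needs its own variable. □

**Proof of Theorem 3.** By Proposition 2 and Theorem 2, the two classes produce the same collections of counterfactual distributions, which include $P(\mathbf V)$. Dropping constraints can only enlarge the feasible set. □

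**Proof of Theorem 4.** Let $\mathcal P$ be the PAG of
$$\mathcal G:\qquad Z_1\to W\leftarrow Z_2,\qquad W\to A,\qquad X\leftrightarrow A\leftrightarrow B\leftrightarrow Y.$$

**Step 1: two laws with equal pairwise marginals.** Fix an integer $d\ge3$ and put $k=2(d-1)$. Define laws $\mu,\nu$ on $\{0,1\}^k$ by drawing the number $J$ of zeros and placing them uniformly at random.

- Under $\mu$, $J=k$ with probability $1/(k-1)$, and $J=1$ otherwise.
- Under $\nu$, $J=d$ with probability $2/d$, and $J=0$ otherwise.

Both have $\mathbb EJ=2$ and $\mathbb E[J(J-1)]=k$. Their marginals on one or two coordinates therefore agree.

**Step 2: two models with the same data.** Let $Z_1,Z_2$ be fair bits, let $W,Y$ be uniform on $\{1,\dots,k\}$, and let $X$ be a bit with $P(X=1)=1-1/d$, all independent. Draw $S\sim\mu$ if $X=0$ and $S\sim\nu$ if $X=1$. Set
$$B=S_Y,\qquad A=\begin{cases}\min\{j:S_j=0\},&X=0,\\ S_W,&X=1.\end{cases}$$
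Take the noises of $X,A,B,Y$ to be $X$, $(X,S)$, $S_Y$ and $Y$. Then $(X,S)\perp\!\!\!\perp Y$. Also $X\perp\!\!\!\perp(S_Y,Y)$, because the one-coordinate marginals agree. This defines $\mathcal M^\nu\in\Omega(\mathcal G)$.

Drawing $S\sim\mu$ regardless of $X$ defines $\mathcal M^\mu\in\Omega_{\rm ind}(\mathcal G)$. Its shared variables are $X$, $S$ and $Y$, one on each bidirected edge.

Write $A_w$ for $A$ under $do(W=w)$. By Step 1, $(X,A_w,B,Y)$ has the same law in both models for each $w$. Perturb both as in Lemma 7, with the same $\mathcal M^*$. Conditioning on the coins, the noise of $\mathcal M^*$ and the noises of $Z_1,Z_2,W$ fixes the value $w$ of $W$. The observations are then a fixed function of the unperturbed $(X,A_w,B,Y)$. So $\mathcal M_t^\nu$ and $\mathcal M^\mu_t$ have a common observational law $P_t$, which is faithful for all but finitely many $t$.

For $\mathcal E=\{X=1,A_1=1,\dots,A_k=1\}$, we have
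$$P^{\mathcal M^\nu_t}(\mathcal E)\ge1-3/d-7t.$$

**Step 3: a bound under independent noise.** The unshielded colliders fix all arrowheads at $W$, $A$ and $B$. The edge $W\to A$ is present and visible in every MAG of the class. So in any diagram of $[\mathcal P]$, the directed edges are among $Z_i\to W$, $W\to A$, $X\to A$ and $Y\to B$. The bidirected edges are among $Z_i\leftrightarrow W$ and those of $\mathcal G$.

Consider a model in $\Omega_{\rm ind}(\mathcal P)$ with observational law $P_t$, where $t<1$. Let $\Lambda$ collect the exogenous variables shared by $A$ and $B$. Then:

- $X$ and $Y$ are each independent of $\Lambda$;
- $(X,A_1,\dots,A_k)$ is independent of $(Y,B)$ given $\Lambda$;
- $W$ is independent of all these variables jointly.

Using fresh randomness, draw $B^y$ from $P(B\mid\Lambda,Y=y)$ for each $y$. The vector $(B^y)_y$ is independent of $X$. Moreover, $(X,A_w,B^y)$ has law $P_t(X,A,B\mid W=w,Y=y)$. Two union bounds give
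$$\begin{aligned}
P(\mathcal E)&\le\sum_wP(A_w\ne B^w\mid X=1)+P(B^y=1\text{ for all }y\mid X=0)\\
&\le\sum_wP_t(A\ne B\mid X=1,W=w,Y=w)+P_t(A=0\mid X=0,W=1)\\
&\qquad+\sum_yP_t(A=y,B=1\mid X=0,W=1,Y=y).
\end{aligned}$$
The last expression depends only on $P_t$. It is continuous at $t=0$, where every term vanishes.

Choose $d$ with $3/d\le\varepsilon/2$. Then choose $t\le\varepsilon/14$ so that $P_t$ is faithful and the last expression is at most $\varepsilon$. The model $\mathcal M=\mathcal M^\nu_t$ has all three properties, since $\mathcal P$-NCMs represent exactly $\Omega_{\rm ind}(\mathcal P)$, which contains $\mathcal M_t^\mu$. □
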